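# A Short Proof of the Oracle Property for Adaptive Multi-task Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the oracle property for the adaptive multi-task lasso and elastic-net of Chen, He, Lawrence and Carbonell, with a diverging number of variables. Squaring the optimality equation gives one inequality that excludes both false negatives and false positives. Subtracting the same equation for noiseless data gives asymptotic normality. The original statement needs a correction: as printed its hypotheses are contradictory, and once the design is normalized consistently it is false. We prove both of its conclusions after adding a condition that is weaker than what the original proof uses tacitly. In an orthogonal example, we show that this condition is also necessary.

## 1 Introduction

In multi-task sparse learning, one estimates $K$ regression vectors that are believed to share a support. The adaptive multi-task elastic-net of Chen et al. [3] fits an $l_1/l_2$-penalized regression twice, using the first fit to weight the penalty of the second. Their main result, Theorem 5.1 of [3], is the *oracle property*: the estimator finds the true support with probability tending to one and is asymptotically normal on it.

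The proof in [3] follows the single-task proof of Zou and Zhang [10]. It compares the estimator with two auxiliary ridge estimators, truncates the weights, and splits the failure probability by union bounds into three terms, each with its own moment estimate. For normality it refers to [10]. Related results for grouped variables appear in [4, 8].

The shortest earlier selection argument known to us is for one task and fixed dimension. It first establishes a rate of convergence, and then uses the convergence of the Gram matrix to contradict the optimality equation at a false positive. This argument is in Zou [9], and in a particularly concise form in Amann and Schneider [1].

We keep that last contradiction, but obtain everything it needs from one identity. The estimation error $h$ and the score $g$ satisfy a linear equation $Hh+g=z$. Squaring it bounds $h$ and $g$ simultaneously, for arbitrary data-dependent weights and with no bound on the largest eigenvalue of the Gram matrix. A false negative makes $h$ large and a false positive makes $g$ large, so both are excluded. No ridge or restricted estimator, truncation level or union bound over variables is needed. The squaring itself is classical: it is the computation behind the firm nonexpansiveness of proximal maps [5].

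For normality, the hypotheses of [3] allow a shrinkage bias that does not vanish, a case excluded in [10]. We remove it by subtracting the output of the same algorithm on noiseless data. The bias of the adaptive lasso has been studied in [2], and its noiseless version in [7].

Sections 2 and 3 describe the model and the estimator. Section 4 states the theorem and explains the corrections. Section 5 shows that the added condition cannot be omitted, and Section 6 concludes. The complete proof is in the Appendix and does not depend on Section 5.

## 2 Background

There are $K$ tasks, with $K$ fixed, each with $n$ observations on $p$ variables. After stacking the tasks, the model is

$$y=X\beta^*+\epsilon. \tag{2.1}$$

Here $X$ is deterministic and block diagonal, with $n\times p$ blocks $X^{(1)},\dots,X^{(K)}$. The entries of $\epsilon$ are i.i.d. from a fixed law with mean $0$ and variance $\sigma^2$. The dimension, design, coefficients and tuning parameters may depend on $n$. All norms are Euclidean, and $\beta_j\in\mathbb R^K$ collects the coefficients of variable $j$ across tasks.

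For penalty levels $t\in[0,\infty]^p$, let

$$\beta(t)=\arg\min_\beta\Big\{\|y-X\beta\|^2+\lambda_2\|\beta\|^2+2\sum_{j=1}^p t_j\|\beta_j\|\Big\}, \tag{2.2}$$

where $t_j=\infty$ imposes $\beta_j=0$. The minimizer exists and is unique under assumption (A1) below.

## 3 Adaptive Multi-task Sparse Learning

In this notation, the procedure of [3] reads as follows.

**Algorithm 1** Adaptive Multi-task Elastic-Net [3]

**Input:** $X$, $y$, and parameters $\lambda_1,\lambda_2\ge0$ and $\lambda_1^*,\gamma>0$. Put $c=1+\lambda_2$.

1. Compute the pilot $\bar\beta=\beta(\lambda_1/2,\dots,\lambda_1/2)$.
2. Form the weights $\hat w_j=\|c\bar\beta_j\|^{-\gamma}$.
3. Compute $\tilde\beta=\beta(t)$ with $t_j=\lambda_1^*\hat w_j/2$.

**Output:** $\hat\beta^*=c\tilde\beta$.

The choice $\lambda_2=0$ gives the adaptive multi-task lasso. The levels in Step 3 can be written as

$$t_j=\mu\|\bar\beta_j\|^{-\gamma},\qquad \mu=\frac{\lambda_1^*}{2c^\gamma}. \tag{3.3}$$

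## 4 Statistical Property

Let $\mathcal A=\{j:\beta_j^*\ne0\}$, with $1\le p_0=|\mathcal A|<p$. Put $\eta=\min_{j\in\mathcal A}\|\beta_j^*\|$ and $\Sigma=X_{\mathcal A}^TX_{\mathcal A}$, where the subscript $\mathcal A$ restricts to the variables in $\mathcal A$. The standardized error is

$$T=c^{-1}M(\hat\beta^*_{\mathcal A}-\beta^*_{\mathcal A}),\qquad M=(I+\lambda_2\Sigma^{-1})\Sigma^{1/2}. \tag{4.4}$$

In [3] the limit is written for $cT$, with variance $c^2\sigma^2$. We divide by $c$ so that the statement also makes sense when $\lambda_2$ varies with $n$.

The assumptions of [3] are:

- **(A1)** $\lambda_{\min}(X^TX/n)\ge b$ for a constant $b>0$.
- **(A2)** $p=O(n^\nu)$ with $0\le\nu<1$, and $\gamma>2/(1-\nu)$ is fixed.
- **(A3)** $\max_i\sum_{k,j}(x_{ij}^{(k)})^2=o(n)$.
- **(A4)** The noise has a finite absolute moment of some order greater than two.
- **(B1)** $\lambda_1,\lambda_1^*,\lambda_2=o(\sqrt n)$.
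- **(B2)** $\lambda_2\|\beta^*\|=o(\sqrt n)$ and $(n/(p\lambda_1^*))^{1/\gamma}\eta\to\infty$.

Two corrections are required. First, [3] gives every column of $X$ norm one. This forces $\lambda_{\min}(X^TX/n)\le1/n$ and contradicts (A1). We weaken that normalization to:

- **(A0)** Every column of $X$ has squared norm at most $Bn$, for a constant $B$.

Second, (B1) and (B2) allow a penalty too small to remove irrelevant variables, or too large to retain relevant ones. Section 5 gives counterexamples of both kinds. Define

$$\rho=\sqrt{\frac pn},\qquad \delta=\rho+\frac{\mu\sqrt p}{n\eta^\gamma}, \tag{4.5}$$

which will bound the errors of the two fits. The condition we add is:

- **(C)** $\delta=o(\eta)$ and $\delta=o\big(\mu/(n\rho^\gamma)\big)$.

**THEOREM 4.1.** *Assume (A0)–(A4), (B1)–(B2) and (C). The last condition is automatic if $\eta$ and $\mu$ are bounded away from zero. Then:*

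1. $\Pr(\{j:\hat\beta_j^*\ne0\}=\mathcal A)\to1$.

2. *Let $T^\circ$ be the value of $T$ when $\epsilon=0$. For every deterministic sequence of unit vectors $\alpha$,*
$$\alpha^T(T-T^\circ)\to_d N(0,\sigma^2).$$
*In particular, if $Kp_0\ge2$, as in every problem with more than one task, there exist deterministic unit vectors $\alpha$ such that*
$$\alpha^TT\to_dN(0,\sigma^2). \tag{4.6}$$

Part 1 and Eq. (4.6) are the two conclusions of [3, Theorem 5.1].

**REMARK 1** (When (C) is automatic). We have $\delta\le\rho+p\lambda_1^*/(n\eta^\gamma)\to0$ by (A2) and (B2). Hence (C) holds whenever $\eta$ and $\mu/(n\rho^\gamma)$ are bounded away from zero. Since $n\rho^\gamma=O(n^{1-\gamma(1-\nu)/2})\to0$, it suffices that $\eta$ and $\mu$ be bounded away from zero.

**REMARK 2** (The original proof uses more than (C)). Its last step infers that an $o_P(1)$ error is smaller than $\eta$, which requires $\liminf\eta>0$. Its Eq. (9.28) requires the pilot's error bound to be $o((\lambda_1^*/n)^{1/\gamma})$. With a consistent normalization that bound has order $\rho$; compare [10, Theorem 3.1]. Moreover, the argument there omits the factor $c$ from the weights, so its $\lambda_1^*$ is our $2\mu$. The requirement is therefore $\mu/(n\rho^\gamma)\to\infty$. By Remark 1, these two tacit assumptions imply (C). Condition (C) also allows $\eta\to0$.

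**REMARK 3** (The direction $\alpha$). By part 2, Eq. (4.6) holds exactly when $\alpha^TT^\circ\to0$. It need not hold in every direction. If $\lambda_2=1$ and $\beta^*$ is fixed, then $\hat\beta^*_{\mathcal A}\to2\beta^*_{\mathcal A}$ in probability and $\|T^\circ\|\to\infty$. The same example shows that Eq. (4.6) can fail when $K=p_0=1$.

## 5 Example

In this section, we show that (C) is exactly the missing condition in an orthogonal model. The calculation is in the spirit of Pötscher and Schneider [6].

Take $K=p=2$, standard Gaussian noise, $\lambda_2=0$, $\beta_1^*=(\eta,0)$ and $\beta_2^*=0$. In each task, let the $i$-th row of the design be $\sqrt2(\cos(2\pi i/n),\sin(2\pi i/n))$, with $n\ge3$. The columns are centered and $X^TX=nI$, and (A0)–(A4) hold for any $\gamma>2$. Put $\theta=(\mu/n)^{1/(1+\gamma)}$.

**PROPOSITION 5.1.** *In this model, under (B1)–(B2), the following are equivalent:*

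*(i) selection is consistent and Eq. (4.6) holds for some deterministic unit vectors $\alpha$;*

*(ii) $\sqrt n\,\theta\to\infty$ and $\theta/\eta\to0$;*

*(iii) condition (C) holds.*

*Proof.* Under (ii), $\delta=\rho+\sqrt2\,\theta(\theta/\eta)^\gamma=o(\theta)$. Both $\eta$ and $\mu/(n\rho^\gamma)=\theta(\theta/\rho)^\gamma$ eventually exceed $\theta$, so (iii) follows. Theorem 4.1 shows that (iii) implies (i).

Now assume (i). Write $r=X^Ty/n=\beta^*+Z/\sqrt n$, with $Z$ standard Gaussian. Both fits are given by block soft thresholding:

$$\|\bar\beta_j\|=\Big(\|r_j\|-\frac{\lambda_1}{2n}\Big)_+,\qquad \hat\beta_j^*=(1-q_j)_+r_j,\qquad q_j=\frac{\theta^{1+\gamma}}{\|\bar\beta_j\|^\gamma\|r_j\|}.$$

Thus variable $j$ is dropped if $\|r_j\|\le\theta$, and kept if $\|r_j\|>\theta+\lambda_1/(2n)$. Consistently dropping variable 2 forces $\sqrt n\,\theta\to\infty$. Consistently keeping variable 1 then forces $\limsup\theta/\eta\le1$. In particular, $\sqrt n\,\eta\to\infty$.

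Suppose that $(\theta/\eta)^{1+\gamma}\to q\in(0,1]$ along a subsequence. There $q_1\to q$ in probability and, with probability tending to one,

$$\alpha^TT=(1-q_1)\alpha^TZ_1-q_1\sqrt n\,\alpha^T\beta_1^*.$$

Tightness forces $\sqrt n\,\alpha^T\beta_1^*$ to be bounded. Along a further subsequence, the limit law therefore has variance $(1-q)^2<1$. This contradicts Eq. (4.6), so $\theta/\eta\to0$. ∎

For explicit counterexamples, take $\gamma=3$ and $\lambda_1=1$. Both choices below satisfy (B1)–(B2).

1. If $\eta=1$ and $\lambda_1^*=n^{-2}$, then $\theta\asymp n^{-3/4}$. The irrelevant variable is kept with probability tending to one.
2. If $\eta=n^{-3/10}$ and $\lambda_1^*=1$, then $\theta\asymp n^{-1/4}$. The relevant variable is dropped with probability tending to one, and both conclusions fail.

## 6 Conclusion

In this paper, we have derived the oracle property of the adaptive multi-task elastic-net from its optimality equation, by squaring it for selection and differencing it for normality. The proof never uses (A4), and it needs (A2) and the second half of (B2) only for Remark 1. Condition (C) is necessary in the model of Section 5. We do not claim that its dependence on $p$ is optimal.

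## 7 Appendix

In this section, we prove Theorem 4.1. Put $H=X^TX+\lambda_2I$ and $z=X^T\epsilon-\lambda_2\beta^*$. For $\beta=\beta(t)$, define the error $h=\beta-\beta^*$ and the score $g=X^T(y-X\beta)-\lambda_2\beta$. These definitions and the optimality condition for Eq. (2.2) give

$$Hh+g=z,\qquad \|g_j\|\le t_j,\qquad g_j=t_j\frac{\beta_j}{\|\beta_j\|}\ \text{ if }\beta_j\ne0. \tag{7.7}$$

**LEMMA 7.1.** *For any levels $t$, possibly depending on the data,*

$$\|h\|+\frac1n\max_j\|g_j\|\le O_P(\rho)+O\big(\|t_{\mathcal A}\|/n\big).$$

*Proof.* We may assume $\|t_{\mathcal A}\|<\infty$. For $j\notin\mathcal A$ we have $h_j^Tg_j=\beta_j^Tg_j\ge0$, so $-h^Tg\le\|t_{\mathcal A}\|\|h\|$. Squaring $H^{1/2}h+H^{-1/2}g=H^{-1/2}z$ therefore gives

$$h^THh+g^TH^{-1}g=z^TH^{-1}z-2h^Tg\le z^TH^{-1}z+\frac{2\|t_{\mathcal A}\|^2}{bn}+\frac{bn}2\|h\|^2.$$

By (A1), $h^THh\ge bn\|h\|^2$. The $K$ columns of variable $j$ are orthogonal, so (A0) gives $v^THv\le Bn+\lambda_2$ for unit vectors $v$ supported on block $j$. Maximizing $(v^Tg)^2\le(v^THv)(g^TH^{-1}g)$ over these $v$ yields $\|g_j\|^2\le(Bn+\lambda_2)\,g^TH^{-1}g$. Hence

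$$\frac{bn}2\|h\|^2+\frac{\max_j\|g_j\|^2}{Bn+\lambda_2}\le z^TH^{-1}z+\frac{2\|t_{\mathcal A}\|^2}{bn}.$$

Finally, $\mathbb E\,z^TH^{-1}z\le\sigma^2Kp+\lambda_2^2\|\beta^*\|^2/(bn)=O(p)$ by (B2). The claim follows from Markov's inequality and $\lambda_2=O(n)$. ∎

Applying the lemma once to each fit gives selection consistency.

**PROPOSITION 7.1.** *We have $\|\bar\beta-\beta^*\|=O_P(\rho)$ and $\|\tilde\beta-\beta^*\|=O_P(\delta)$, and part 1 of Theorem 4.1 holds.*

*Proof.* For the pilot, $\|t_{\mathcal A}\|/n\le\lambda_1\sqrt p/n=O(\rho)$. Thus $\|\bar\beta-\beta^*\|=O_P(\rho)=o_P(\eta)$. The levels in Eq. (3.3) consequently satisfy

$$\|t_{\mathcal A}\|=O_P(\mu\sqrt p\,\eta^{-\gamma})=O_P(n\delta),\qquad \max_{j\notin\mathcal A}\frac1{t_j}=O_P(\rho^\gamma/\mu).$$

For the second fit, Lemma 7.1 and (C) now give

$$\|h\|=O_P(\delta)=o_P(\eta),\qquad \max_{j\notin\mathcal A}\frac{\|g_j\|}{t_j}=O_P(n\delta\rho^\gamma/\mu)=o_P(1).$$

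A false negative forces $\|h\|\ge\eta$. A false positive at $j$ forces $\|g_j\|/t_j=1$, by Eq. (7.7). Both events thus have probability tending to zero. ∎

It remains to identify the fluctuation on the true support.

**PROPOSITION 7.2.** *We have $\|T-T^\circ-\Sigma^{-1/2}X_{\mathcal A}^T\epsilon\|=o_P(1)$, and part 2 of Theorem 4.1 holds.*

*Proof.* Mark with $\circ$ the deterministic quantities obtained by running Algorithm 1 on $y=X\beta^*$. Proposition 7.1 covers this run as the case $\sigma=0$. So, with probability tending to one, both runs select $\mathcal A$, and $\bar\beta,\tilde\beta,\bar\beta^\circ,\tilde\beta^\circ$ all lie within $\eta/2$ of $\beta^*$. We work on this event.

Put $\Delta=\tilde\beta_{\mathcal A}-\tilde\beta^\circ_{\mathcal A}$ and $d=g_{\mathcal A}-g_{\mathcal A}^\circ$, where the scores are those of the second fits. Subtracting the two instances of Eq. (7.7) gives

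$$(\Sigma+\lambda_2I)\Delta=X_{\mathcal A}^T\epsilon-d. \tag{7.8}$$

Since $\mathbb E\|(\Sigma+\lambda_2I)^{-1}X_{\mathcal A}^T\epsilon\|^2\le\sigma^2Kp/(bn)$, we get $\|\Delta\|\le O_P(\rho)+\|d\|/(bn)$.

For $j\in\mathcal A$ we have $g_j=F(\bar\beta_j,\tilde\beta_j)$, where $F(u,v)=\mu\|u\|^{-\gamma}v/\|v\|$. The derivatives of $F$ in $u$ and $v$ have operator norms at most $\gamma\mu\|u\|^{-\gamma-1}$ and $\mu\|u\|^{-\gamma}/\|v\|$. For $u,v$ in the ball of radius $\eta/2$ about $\beta_j^*$, both are at most

$$L=(1+\gamma)\mu(2/\eta)^{1+\gamma}=o(n/\sqrt p),$$

where the last step uses $\delta=o(\eta)$. The mean value inequality, applied block by block, gives

$$\|d\|\le L\big(\|\bar\beta-\bar\beta^\circ\|+\|\Delta\|\big)\le O_P(L\rho)+\frac{L}{bn}\|d\|.$$

As $L=o(n)$, it follows that $\|d\|=O_P(L\rho)=o_P(\sqrt n)$. Multiplying Eq. (7.8) by $\Sigma^{-1/2}$ proves the expansion, because the left side becomes $M\Delta=T-T^\circ$.

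Thus $\alpha^T(T-T^\circ)=a^T\epsilon+o_P(1)$ with $a=X_{\mathcal A}\Sigma^{-1/2}\alpha$. Here $\|a\|=1$. Writing $x_i$ for the rows of $X$, we have $\max_ia_i^2\le\max_i\|x_i\|^2/(bn)\to0$ by (A3). The variables $a_i\epsilon_i$ are independent and centered, with total variance $\sigma^2$. For every $s>0$ they satisfy

$$\sum_i\mathbb E\big[a_i^2\epsilon_i^2;\ |a_i\epsilon_i|>s\big]\le\mathbb E\big[\epsilon_1^2;\ |\epsilon_1|>s/\max_i|a_i|\big]\to0.$$

These are the hypotheses of Lindeberg's central limit theorem, so $a^T\epsilon\to_dN(0,\sigma^2)$. If $Kp_0\ge2$, choosing any unit vector $\alpha$ orthogonal to $T^\circ$ gives Eq. (4.6). ∎

**REMARK 4.** Under the additional restriction $\mu\sqrt p\,\eta^{-\gamma}=o(\sqrt n)$ imposed in [10], the noiseless run is unnecessary. In that case $\|g_{\mathcal A}\|\le\|t_{\mathcal A}\|=o_P(\sqrt n)$, so Eq. (7.7), correct selection and (B2) give directly

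$$M(\tilde\beta_{\mathcal A}-\beta^*_{\mathcal A})=\Sigma^{-1/2}X_{\mathcal A}^T\epsilon+o_P(1).$$

The unscaled estimator is then asymptotically normal about $\beta^*_{\mathcal A}$ in every direction.
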